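# A short proof of finite feasibility for non-coercive penalty methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gonzaga and Castillo proved that a two-parameter method, based on global minimization of smoothed exact penalties, produces only finitely many infeasible iterates. We give a short, self-contained proof by comparing two values of the penalized function. It applies to continuously differentiable problems in which a relaxed feasible set is bounded, the optimal solutions satisfy the Mangasarian-Fromovitz condition, and one penalized function is bounded below.

The proof needs no convergence analysis of the iterates and no optimality condition for the subproblems. It also shows that all penalized minimizers are strictly feasible once the weight is large and the smoothing parameter is small, with two independent thresholds. The same comparison covers non-smooth convex problems with a nonempty compact optimal set and a Slater point in the domain of the objective.

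## 1 Introduction

This note concerns the inequality constrained problem

$$
(P)\qquad \text{minimize } f_0(x)\quad\text{subject to } f_i(x)\le 0,\quad i=1,\dots,m,\quad x\in\mathbb R^n,
$$

with $m\ge1$. Gonzaga and Castillo [4] solve it by minimizing a sequence of functions

$$
f_{\beta,r}(x)=f_0(x)+\beta r\sum_{i=1}^m\theta\!\left(\frac{f_i(x)}{r}\right),
$$

where $\theta$ is a smoothing of $t^+=\max\{0,t\}$. The smoothing parameter $r$ is halved at every iteration, and the weight $\beta$ is doubled only at infeasible iterates. Their main theorem [4, Theorem 3.5] says that, under the hypotheses recalled in Sect. 2, the iterates are eventually feasible. They prove a convex counterpart in [4, Theorem 4.4].

Our proof exhibits a level that separates the infeasible points from the minimizers. Let $v$ be the optimal value of (P). For large $\beta$ and small $r$, the function $f_{\beta,r}$ is at least

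$$
v+\beta r\,\theta(0)
$$

at every infeasible point. It is below this level at a point obtained from an optimal solution by an inward step of order $r$. Hence no minimizer is infeasible.

**Comparison with other works.** The proof in [4] first shows that the iterates are bounded and that their accumulation points are feasible and optimal. It then compares active sets along a subsequence, differentiates the penalized function, and passes to the limit in the stationarity equation. Its convex version also uses a theorem of Auslender, Cominetti and Haddou [1] and the upper semicontinuity of directional derivatives. We replace these steps by one lemma about (P) and the comparison above. The lemma contains a single compactness argument, which disappears in the convex case. Convergence of the iterates becomes a consequence of feasibility.

Both halves of the lemma are classical, and we prove them in full. The first is the exactness of the non-smooth penalty: see Zangwill [11] for convex problems, Han and Mangasarian [5] for the local result, and Burke [2] for its equivalence with calmness. The second is a standard estimate for the optimal value under tightening of the constraints, as in Gauvin and Tolle [3].

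The closest precedent for our comparison is due to Tatarenko and Nedić [9, Lemma 3 and Proposition 1]. They prove feasibility of penalized minimizers by using a point of a tightened feasible set, and that idea is theirs. They treat a convex objective, linear constraints and a Huber penalty. Their argument uses Hoffman's bound and two cases, and its threshold for the weight grows as the smoothing parameter tends to zero. For convex problems and the softplus penalty, Li, Grigas and Atamtürk [6] use value comparisons to bound the objective gap and the constraint violation. Our contribution is the separating level, which gives the full theorem of [4] with a weight threshold independent of $r$.

Liu, Wang and Zhao [7] obtain finite feasibility for an algorithm that computes stationary points, under a generalized qualification condition. Wang, Zhao, Zhou and Lian [10] also study finite termination of smooth penalty methods. We have not examined the proofs in these two papers. Our argument, like the theorem of [4], concerns global minimizers.

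Sect. 2 gives the hypotheses and three bounds on the penalty. Sect. 3 contains the algorithm and the proof, and Sect. 4 treats convex problems.

## 2 The problem and the penalties

In Sects. 2 and 3 the functions $f_0,\dots,f_m:\mathbb R^n\to\mathbb R$ are continuously differentiable, and (P) is feasible. Put

$$
g(x)=\max_{1\le i\le m}f_i(x),\qquad \Omega_\epsilon=\{x\mid g(x)\le\epsilon\},\qquad \Omega=\Omega_0 .
$$

A point $x$ is *interior* if $g(x)<0$. The hypotheses are:

- **(H1)** There is $\epsilon>0$ such that $\Omega_\epsilon$ is bounded.
- **(H2)** For each optimal solution $x^*$ there is $h\in\mathbb R^n$ with $\nabla f_i(x^*)^Th<0$ for all $i\ge1$ such that $f_i(x^*)=0$.
- **(H3)** For at least one pair $\beta,r>0$, the function $f_{\beta,r}$ is bounded below.

The first two are those of [4]. The third follows from the assumption in [4] that some $f_{\beta,r}$ has a minimizer. By (H1), the set $\Omega$ is compact and the optimal value $v$ is attained.

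**The smoothing function.** Let $\theta:\mathbb R\to[0,\infty)$ be convex, with

$$
\theta(0)>0,\qquad \lim_{t\to-\infty}\theta(t)=0,\qquad \lim_{t\to+\infty}\theta(t)/t=1 .
$$

Such a function is nondecreasing. In [4], $\theta$ is differentiable and the first condition is $\theta'(0)>0$. This implies $\theta(0)>0$, since otherwise $0$ would minimize $\theta$.

Fix $s>0$ with $m\theta(-s)<\theta(0)$, and define

$$
\kappa=\frac{\theta(0)-m\theta(-s)}{s}>0 .
$$

The chord slopes of a convex function are nondecreasing, so for $t>0$

$$
\kappa\le\frac{\theta(0)-\theta(-s)}{s}\le\frac{\theta(t)-\theta(0)}{t}\le1 .
$$

**The penalty term.** Write $f_{\beta,r}=f_0+\beta p_r$, with $p_r(x)=r\sum_{i=1}^m\theta(f_i(x)/r)$. This sum lies between its largest term $r\theta(g(x)/r)$ and $m$ times that term. Therefore

$$
r\theta(0)+\kappa g(x)\le p_r(x)\le m\big(r\theta(0)+g(x)\big)\qquad\text{if } g(x)\ge0, \tag{1}
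$$

$$
p_r(x)\le mr\theta(-s)=r\theta(0)-\kappa sr\qquad\text{if } g(x)\le-sr, \tag{2}
$$

$$
p_r(x)\le mr\theta(0)\qquad\text{if } g(x)\le0 . \tag{3}
$$

## 3 The algorithm

We state the method of [4] in its general form, which allows unsuccessful minimizations. It uses a fixed interior point $\tilde x$, whose existence follows from Lemma 3.2(b) below.

**Algorithm 3.1** Start with $\beta_0=r_0=1$. For $k=0,1,\dots$:

1. Take as $x^k$ either a global minimizer of $f_{\beta_k,r_k}$, or a point outside $\Omega_\epsilon$ with $f_{\beta_k,r_k}(x^k)\le f_{\beta_k,r_k}(\tilde x)$.
2. Set $r_{k+1}=r_k/2$. Set $\beta_{k+1}=\beta_k$ if $x^k$ is feasible, and $\beta_{k+1}=2\beta_k$ otherwise.

Step 1 can always be carried out: if its second option is unavailable, then a nonempty level set of $f_{\beta_k,r_k}$ lies in the compact set $\Omega_\epsilon$. Note that $\beta_kr_k\le1$ for all $k$.

The lemma says that violating the constraints gains at most a linear amount, and tightening them costs at most a linear amount.

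**Lemma 3.2** *Under (H1)–(H3), there are $L\ge0$ and $\tau>0$ such that:*

*(a) $f_0(x)\ge v-Lg(x)$ whenever $g(x)\ge0$.*

*(b) For each $t\in(0,\tau]$ there is a point $z$ with $g(z)\le-t$ and $f_0(z)\le v+Lt$.*

*Proof.* Let $x^*$ be any optimal solution. Scale the vector $h$ in (H2) so that $\nabla f_i(x^*)^Th<-1$ for the active constraints, and take $M>|\nabla f_0(x^*)^Th|$. For all $x$ near $x^*$ and all small $t\ge0$,

$$
f_0(x+th)\le f_0(x)+Mt,\qquad g(x+th)\le g(x)^+-t . \tag{4}
$$

Indeed, the mean value theorem gives the first inequality, and gives $f_i(x+th)\le f_i(x)-t$ for the constraints active at $x^*$. The other constraints satisfy $f_i(x+th)\le-t$ by continuity. Taking $x=x^*$ in (4) proves (b) for every $L\ge M$.

Suppose that (a) fails for every $L$. Then there are points $y^j$ with

$$
t_j:=g(y^j)>0,\qquad f_0(y^j)+jt_j<v,\qquad j=1,2,\dots \tag{5}
$$

By (H3) and the upper bound in (1), there are constants $B,C$ with $f_0(y^j)+Bt_j\ge C$. Thus $(j-B)t_j<v-C$, and $t_j\to0$. By (H1), a subsequence of $(y^j)$ converges. Its limit is feasible and, by (5), optimal.

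Apply (4) at this limit, with its own $h$ and $M$. For large $j$ in the subsequence, $y^j+t_jh$ is feasible, so $v\le f_0(y^j)+Mt_j$. This contradicts (5) once $j>M$. Hence (a) holds for some $L$, and therefore for all larger $L$. $\square$

We now prove the main theorem. Part (b) is [4, Theorem 3.5].

**Theorem 3.3** *Assume (H1)–(H3), and let $L,\tau$ be as in Lemma 3.2.*

*(a) If $\beta>L/\kappa$ and $0<r\le\tau/s$, then $f_{\beta,r}$ has global minimizers, and all of them are interior.*

*(b) For any sequence generated by Algorithm 3.1, there is $\bar k$ such that $x^k$ is feasible for all $k\ge\bar k$.*

*Proof.* (a) Put $c=v+\beta r\theta(0)$. Lemma 3.2(a) and the lower bound in (1) give

$$
f_{\beta,r}(x)\ge c+(\beta\kappa-L)\,g(x)\ge c\qquad\text{whenever } g(x)\ge0. \tag{6}
$$

Take $z$ from Lemma 3.2(b) with $t=sr$. Then (2) gives

$$
f_{\beta,r}(z)\le c-(\beta\kappa-L)\,sr<c. \tag{7}
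$$

So the level set $\{x\mid f_{\beta,r}(x)\le f_{\beta,r}(z)\}$ consists of interior points. It is compact, being a closed subset of $\Omega$, and (a) follows.

(b) Suppose that infinitely many iterates are infeasible. Then $\beta_k\to\infty$ and $r_k\to0$, so (a) applies for large $k$. An infeasible $x^k$ must then come from the second option of Step 1. By (6), (3) and $\beta_kr_k\le1$,

$$
v+(\beta_k\kappa-L)\,\epsilon\le f_{\beta_k,r_k}(x^k)\le f_{\beta_k,r_k}(\tilde x)\le f_0(\tilde x)+m\theta(0).
$$

This is impossible for large $k$. $\square$

The convergence statements that precede the main theorem in [4] now follow from it.

**Corollary 3.4** *Under (H1)–(H3), $\beta_k$ equals a constant $\bar\beta$ for $k\ge\bar k$, and for these $k$*

$$
0\le f_0(x^k)-v\le m\bar\beta\,\theta(0)\,2^{-k}.
$$

*The sequence $(x^k)$ is bounded, and its accumulation points are optimal.*

*Proof.* For $k\ge\bar k$ the point $x^k$ is feasible, so the weight does not change and $x^k$ is a global minimizer. For any optimal $x^*$, (3) gives

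$$
v\le f_0(x^k)\le f_{\bar\beta,r_k}(x^k)\le f_{\bar\beta,r_k}(x^*)\le v+m\bar\beta r_k\theta(0).
$$

The last assertion follows because $\Omega$ is compact. $\square$

**Remark.** Lemma 3.2(a) is also a consequence of finite feasibility, so any proof of Theorem 3.3(b) implicitly establishes it. Indeed, if $g(x)\ge0$ and $k\ge\bar k$, then by (1)

$$
v\le f_{\bar\beta,r_k}(x^k)\le f_0(x)+m\bar\beta\big(r_k\theta(0)+g(x)\big).
$$

Letting $k\to\infty$ gives Lemma 3.2(a) with $L=m\bar\beta$.

## 4 The convex case

Now let $f_0,\dots,f_m$ be closed proper convex functions, possibly non-smooth. We set $f_{\beta,r}=+\infty$ wherever one of them is infinite. In place of (H1)–(H3) we assume:

- **(A1)** The optimal solutions form a nonempty compact set.
- **(A2)** There is a point $\tilde x$ with $g(\tilde x)<0$ and $f_0(\tilde x)<\infty$.

Algorithm 3.1 is run with this $\tilde x$ and any fixed $\epsilon>0$. This includes the case in which every iterate is a global minimizer.

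The condition $f_0(\tilde x)<\infty$ is automatic for real-valued functions. It is not written out in [4], but it is needed if infinite values are allowed. For example, take $f_1(x)=x$, with $f_0(x)=-\sqrt x$ for $x\ge0$ and $f_0(x)=+\infty$ otherwise. Then every penalized minimizer is positive, and hence infeasible.

The constants of Lemma 3.2 are now explicit. The computation for part (a) goes back to Zangwill [11].

**Lemma 4.1** *Under (A1) and (A2), statements (a) and (b) of Lemma 3.2 hold at all points where $g$ is finite, with*

$$
\tau=-g(\tilde x),\qquad L=\frac{f_0(\tilde x)-v}{\tau}.
$$

*Proof.* (a) Let $t=g(x)\in[0,\infty)$. By convexity, $(\tau x+t\tilde x)/(\tau+t)$ is feasible. Hence $(\tau+t)v\le\tau f_0(x)+tf_0(\tilde x)$, which is $f_0(x)\ge v-Lt$.

(b) Let $x^*$ be optimal, and put $z=(1-t/\tau)x^*+(t/\tau)\tilde x$. By convexity, $g(z)\le-t$ and $f_0(z)\le v+Lt$. $\square$

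The next statement contains [4, Theorem 4.4].

**Theorem 4.2** *Under (A1) and (A2), the conclusions of Theorem 3.3 and Corollary 3.4 hold, with $L$ and $\tau$ from Lemma 4.1.*

*Proof.* Points where $f_{\beta,r}=+\infty$ are never iterates and can be ignored. Lemma 4.1 then gives (6) and (7) as before. Interiority of the minimizers and finite feasibility follow word for word, with no use of compactness.

Compactness was used only for the existence of minimizers and for the last assertion of Corollary 3.4. Recall that if one level set of a closed proper convex function is nonempty and bounded, then all its level sets are bounded [8, Corollary 8.7.1]. By (A1), this applies to $\max\{f_0-v,\,g\}$. Hence the sets $\{x\in\Omega_\delta\mid f_0(x)\le\alpha\}$ are compact for all $\delta\ge0$ and $\alpha\in\mathbb R$. Since $f_0\le f_{\beta,r}$ and both functions are lower semicontinuous, these sets can replace $\Omega$ and $\Omega_\epsilon$ in those arguments. $\square$

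**An example.** Minimize $-\lambda x$ subject to $x\le0$, where $\lambda>0$, using $\theta(t)=\log(1+e^t)$. For $\beta>\lambda$ the penalized minimizer is

$$
x=r\log\frac{\lambda}{\beta-\lambda},
$$

which is interior exactly when $\beta>2\lambda$. Lemma 4.1 gives $L=\lambda$. Since $m=1$, any $s>0$ is admissible, and $\kappa\to\theta'(0)=1/2$ as $s\to0$. Thus the threshold $L/\kappa$ tends to the exact value $2\lambda$.
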